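# Clustering of maximal independent sets at finite resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal independent sets of a graph are the pure Nash equilibria of the best-shot public goods game. No two of them differ in a single vertex, yet on a graph of bounded degree they are all connected by moves of bounded size. We ask how large these moves have to be. On any graph of maximum degree $\Delta$, moves of $2\Delta$ flips suffice, and this is sharp. On random $K$-regular graphs with $K$ large and fixed, we prove that the critical size is $(\frac12+o(1))\ln^2K$ with high probability. If moves are limited to $h=c\ln^2K$ flips, with $0<c<\frac12$, the solutions on $N$ vertices split into $\exp[(\frac12-c+o(1))N\ln^2K/K]$ clusters. One cluster then contains all but an exponentially small fraction of them, and the largest density found outside it is $(\ln K-\ln h+o(1))/K$. Here $N\to\infty$ first, and $o(1)$ vanishes as $K\to\infty$.

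## I. Introduction

The solutions of a constraint satisfaction problem are usually grouped into clusters by declaring two of them adjacent when they are close in Hamming distance. The common choices are distance one and distance sublinear in the size of the system. For maximal independent sets neither choice is informative.

A *maximal independent set* (mIS) is a set of occupied vertices, no two adjacent, such that every empty vertex has an occupied neighbor. Dall'Asta, Pin and Ramezanpour [1] observed that a single flip always destroys this property. They also proved that any mIS can be turned into any other by repeatedly occupying one vertex and repairing its first and second neighborhoods. At maximum degree $\Delta$, such a rearrangement flips at most $\Delta^2+1$ variables. Thus every solution is isolated at distance one, and there is a single cluster at distance $\Delta^2+1$.

We study what happens in between. Join two mISs of a graph $\mathcal G$ when they differ in at most $h$ vertices, and call the connected components *$h$-clusters*. Let $\mathcal N_h$ be their number. The *critical resolution* $h_c(\mathcal G)$ is the least $h$ with $\mathcal N_h=1$. A variable is *frozen* in a cluster if it takes the same value throughout it.

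In the worst case $h_c$ is exactly $2\Delta$. On a random regular graph of large degree $K$ it is much smaller, namely $(\frac12+o(1))\ln^2K$. Below this value the complexity $N^{-1}\ln\mathcal N_h$ is, to leading order, a linear function of $h$. The obstruction lies at the low end of the density range, where an occupied vertex has many neighbors that depend on it alone. The connectivity result covers every mIS of the graph, however atypical, and this is the main difficulty in its proof.

Section II reviews earlier work. Section III treats general graphs. Section IV states the main theorem and derives it from three propositions, and Section V concludes. Appendix A contains the annealed estimates, Appendix B the connectivity proofs, and Appendix C the construction of frozen clusters.

## II. Related work

### A. Computer Science and Graph Theory

De Berg, Jansen and Mukherjee [2] study how many tokens must jump simultaneously to connect independent sets of equal size, and bound this threshold through induced bipartite subgraphs. Their sets need not be maximal. Censor-Hillel and Rabie [3] reconfigure one mIS into another, but relax maximality along the way. We know of no earlier bound on $h_c$ that improves on the one implicit in [1], for general or for random regular graphs.

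On sparse random graphs, ordinary independent sets shatter at high density [4]. For random $k$-SAT, Wang, Yin, Yu and Zhang [5] show that single flips connect almost all solutions up to the asymptotic reconstruction threshold. In those problems the control parameter is a density. Here it is the size of a move.

We count configurations with the entropy formula for regular graphs used by Backhausz and Szegedy [6]. Our second moment compares all couplings of a local law with the independent one, as in [7]. Combining a weak second moment bound with concentration is an idea of Frieze [8].

### B. Economics and Game theory

In the best-shot game an agent provides a good exactly when no neighbor does, so the pure equilibria are the mISs [9,10]. Then $h_c$ is the number of agents who must be allowed to change action together if society is to move between any two equilibria through equilibria only. The equilibria of low density are those of low total cost.

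### C. Physics

The entropy of mISs was computed by the cavity method in [1], where it is also noted that, at bounded degree, no variable needs an extensive rearrangement to flip. We find that variables nevertheless freeze at finite resolution. We detect them by stripping a solution to a core, a method familiar from whitening [11] and from Molloy's work on colorings [12]. Freeing a variable by first freeing others, recursively along a tree, is the viewpoint of Semerjian [13].

## III. Maximal independent sets: elementary moves

Two distinct mISs $I,J$ differ by a *swap* if every vertex of $I\setminus J$ is adjacent to every vertex of $J\setminus I$. A swap exchanges the two sides of an induced complete bipartite graph $\mathcal K_{a,b}$. The following fact is elementary and may be folklore. It is proved in Appendix B.

**Proposition 1.** *In any finite graph, any two mISs $I,J$ are joined by a sequence of swaps through mISs that contain $I\cap J$. In particular $h_c\le2\Delta$ at maximum degree $\Delta\ge1$.*

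The graph $\mathcal K_{\Delta,\Delta}$ shows that the bound is sharp.

Without 4-cycles every swap is a star, so $h_c\le\Delta+1$. Equality holds for every regular bipartite graph without 4-cycles. Indeed, one side of the bipartition is a mIS, and any other mIS adds a vertex of the other side and drops its $\Delta$ neighbors. A locally tree-like structure therefore does not suffice to make $h_c$ small.

On Erdős–Rényi graphs of fixed positive mean degree, $h_c$ is set by degree fluctuations. With high probability such a graph has no $\mathcal K_{2,3}$, has maximum degree asymptotic to $\ln N/\ln\ln N$, and has a star component of asymptotically that size. Hence $h_c\sim\ln N/\ln\ln N$. Random regular graphs have no such local obstruction.

## IV. Phase diagram of random regular graphs

From now on $\mathcal G$ is a uniformly random simple $K$-regular graph on $N$ vertices, and
$$L=\ln K .$$
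"With high probability" (w.h.p.) refers to $N\to\infty$ with $K$ fixed and $KN$ even. The symbols $O(\cdot)$ and $o(\cdot)$ refer to the subsequent limit $K\to\infty$, and $o_N(\cdot)$ to the limit in $N$. The density of a set $I$ is $\rho=|I|/N$.

**Theorem 2.** *For every $\varepsilon\in(0,\frac14)$ there is $K_0$ such that, for all fixed integers $K\ge K_0$ and $h\ge1$, the following hold w.h.p.*

*A) If $h\ge(\frac12+\varepsilon)L^2$, then $\mathcal N_h=1$.*

*B) If $h\le(\frac12-\varepsilon)L^2$, then*
$$\left|\frac KN\ln\mathcal N_h-\Big(\frac{L^2}2-h\Big)\right|\le\frac\varepsilon2L^2 .$$

*C) Suppose $\varepsilon L^2\le h\le(\frac12-\varepsilon)L^2$. All mISs of density at least $(L-\ln h+\varepsilon)/K$ lie in one $h$-cluster. This cluster has no frozen variable and contains all but an exponentially small fraction of the mISs. On the other hand, some mIS of density at least $(L-\ln h-\varepsilon)/K$ lies in an $h$-cluster in which all but $K^{-10}N$ variables are frozen.*

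In the propositions below $\delta\in(0,\frac14)$ is fixed, and $K$ is large in terms of $\delta$ only.

### A. Private neighbors

An empty vertex is a *private neighbor* of $v\in I$ if $v$ is its only occupied neighbor. When $v$ is emptied, all its private neighbors must be covered again. For a mIS of density $\rho$, put
$$u(I)=Ke^{-K\rho}.$$

**Proposition 3.** *W.h.p. every mIS $I$ has $\rho\le3L/K$ and $u(I)\le L^2/2+2$, and its total number of private neighbors is*
$$\big(L\,u(I)+O(L^{5/2})\big)N/K .$$
*For each fixed $u_0\in[0,L^2]$, w.h.p. at most $\exp[(L^2/2+3-u_0)N/K]$ mISs have $u(I)\ge u_0$.*

When $u(I)$ is of order $L^2$, it is therefore asymptotically the mean number of private neighbors of an occupied vertex. It is also the entropic cost of covering the graph, in units of $N/K$. The available entropy is about $L^2/2$ in these units, which explains the constant in Theorem 2.

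### B. The giant cluster

Let $h\ge\delta L^2$, and call a mIS *mobile* if $u(I)\le(1-\delta)h$.

**Proposition 4.** *W.h.p. all mobile mISs lie in a single $h$-cluster, and this cluster has no frozen variable.*

Mobility controls only an average. A particular vertex may have $K$ private neighbors, and the same may be true throughout a large region around it. We show that such regions can be peeled from the outside in $O(\ln N)$ rounds. This lets us replace any large swap by a sequence of small moves with the same net effect.

### C. Frozen clusters

**Proposition 5.** *Let $\delta L^2\le u\le(\frac12-\delta)L^2$ and $1\le h\le(1-2\delta)u$. W.h.p. there are at least*
$$\exp\big[(L^2/2-u-o(L^2))N/K\big]$$
*mISs of density $(L-\ln u+o(1))/K$ whose $h$-clusters have all but $K^{-10}N$ variables frozen. The error terms are uniform in $u$ and $h$.*

### D. Proof of Theorem 2

Take $\delta=\varepsilon/10$. If $h\ge(\frac12+\varepsilon)L^2$, every mIS is mobile by Proposition 3, and Proposition 4 gives A.

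For the upper bound in B with $h\ge\delta L^2$, every cluster but one consists of non-mobile sets. Hence
$$\mathcal N_h\le1+\exp[(L^2/2+3-(1-\delta)h)N/K].$$
For $h<\delta L^2$, use Proposition 3 with $u_0=0$.

For the lower bound, apply Proposition 5 with $u=\max\{\delta L^2,h/(1-2\delta)\}$. This value is admissible and is at most $h+\delta L^2$. Each of the resulting clusters has at most $2^{K^{-10}N}$ members, which proves B.

In C, the density condition says that $u(I)\le e^{-\varepsilon}h$, so Proposition 4 applies. At most $\exp[(L^2/2+3-\varepsilon L^2/2)N/K]$ mISs violate the condition. This is exponentially smaller than the number supplied by Proposition 5 with $u=\varepsilon L^2/4$ and resolution 1. The last assertion is Proposition 5 with $u=h/(1-2\delta)$. $\Box$

## V. Conclusions and Outlook

On random regular graphs of large degree, the mISs pass from exponentially many clusters to a single one at moves of size about $\frac12\ln^2K$. The last solutions to join the giant cluster are those of nearly minimum density, that is, the cheapest equilibria of the game.

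The results are asymptotic in $K$ and give no numerical values for the small degrees simulated in [1]. They also leave open the smallest resolution at which *almost all* mISs are connected. Theorem 2C shows only that it is $o(\ln^2K)$. Finally, connectivity does not bound the mixing time of a Monte Carlo algorithm built on these moves.

## Appendix A: Annealed estimates

We write $\partial v$ for the set of neighbors of $v$, and $\Gamma(X)$ for $X$ together with all its neighbors. We work in the pairing model, with $K$ labeled half-edges at each vertex. The pairing is simple with probability bounded away from zero, so statements that hold w.h.p. transfer to $\mathcal G$ [14].

### 1. Counting colorings

Color the vertices with finitely many colors. The *pattern* at a vertex is its color together with the ordered list of the colors of its neighbors. Let $\nu$ be the empirical law of patterns, $\mu$ the induced symmetric law on directed edges, and $\pi$ the law of a vertex color. Let $\nu_\mu$ be the law in which the center has law $\pi$ and, given its color $i$, the neighbors are independent with law $\mu(i,\cdot)/\pi(i)$.

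Write $H$ for entropy and $\mathrm{KL}$ for relative entropy. Up to factors polynomial in $N$, there are $e^{NH(\nu)}$ assignments of patterns with law $\nu$, and a pairing is compatible with a given one with probability $e^{-KNH(\mu)/2}$. Up to such factors, the expected number of colorings with law $\nu$ is thus $e^{N\Phi(\nu)}$ (cf. [6]), where
$$\Phi(\nu)=H(\nu)-\tfrac K2H(\mu)=H(\pi)-\tfrac K2\mathrm{KL}(\mu\|\pi\otimes\pi)-\mathrm{KL}(\nu\|\nu_\mu).\tag{A1}$$
There are polynomially many laws, so w.h.p. every two-coloring has $\Phi\ge-1/(2K)$.

We will use
$$D(p|q)=p\ln\frac pq-p+q=(p-q)^2\int_0^1\frac{(1-t)\,dt}{q+t(p-q)}\ \ge\ \frac{(p-q)^2}{2\max(p,q)} .\tag{A2}$$
A relative entropy is at least the sum of $D$ over any family of disjoint events.

### 2. Proof of Proposition 3

Color by membership in a mIS. Let $x=K\rho$, and let $pN/K$ be the number of private neighbors. Let $q_j$ be the $\nu_\mu$-probability that the center is empty and has exactly $j$ occupied neighbors.

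We have $H(\pi)\le\rho\ln(e/\rho)$ and $\mathrm{KL}(\mu\|\pi\otimes\pi)\ge D(0|\rho^2)=\rho^2$. Since $x(1-\ln x)\le1$,
$$K\Phi\le1+xL-x^2/2-Kq_0-D(p|Kq_1).\tag{A3}$$
This excludes $x>3L$.

Under $\nu_\mu$, a neighbor of an empty center is occupied with probability $\rho/(1-\rho)$. For $x\le3L$ it follows that $Kq_0=u(1+O(L^2/K))$ and $Kq_1=xu(1+O(L^2/K))$, where $u=u(I)$. Since $xL-x^2/2\le L^2/2$, (A3) gives $u\le L^2/2+2$. With Markov's inequality it also gives the counting bound.

Finally, (A3) gives $D(p|Kq_1)\le L^2$. As $Kq_1=O(L^3)$, (A2) yields $p=xu+O(L^{5/2})$. Moreover $xu=Lu-u\ln u=Lu+O(L^2\ln L)$. $\Box$

### 3. Sparsity and expansion

Put $B(X)=\{v:\partial v\subseteq\Gamma(X)\}$, and note that $X\subseteq B(X)$. The *cycle rank* of a connected graph is its number of edges, minus its number of vertices, plus one.

**Lemma 6.** *W.h.p. the following hold.*

*(a) Every set $S$ with $|S|\le10LN/K$ spans at most $100L|S|$ edges. Every nonempty $S$ with $|S|\le K^{-11}N$ spans fewer than $\frac{10}9|S|$ edges.*

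*(b) If $|X|\le(1-\delta/2)LN/K$, then $|B(X)|\le10LN/K$ and $|B(X)|\le20L|X|/\ln L$.*

*(c) For every walk of length at most $5\ln N$, the vertices within distance 8 of it induce a graph of cycle rank at most $6L$.*

*(d) There is no subgraph $\mathcal K_{2,3}$, and $o_N(N)$ vertices lie on cycles of length at most 4.*

**Proof.** (a) A given $s$-set spans at least $m\le KN/4$ edges with probability at most $(eKs^2/(mN))^m$, and there are at most $(eN/s)^s$ such sets.

For $m=\lceil100Ls\rceil$, put $\sigma=eKs/(100LN)\le e/10$. The product of the two bounds is at most $(K\sigma^{100L-1})^s\le\sigma^s$. For $m=\lceil10s/9\rceil$, it is at most $[e(eK)^{10/9}(s/N)^{1/9}]^s$. In both ranges the terms are at most $2^{-s}$ and tend to zero for fixed $s$, so their sum tends to zero.

(b) Let $y=K|X|/N$, let $Q$ be the complement of $\Gamma(X)$, and let $q=|Q|/N$. Color by membership in $X$. Under $\nu_\mu$, a pattern avoids $X$ with probability $q_0\ge(1-o(1))e^{-y}\gg L^2/K$. By (A1), $D(q|q_0)\le2L^2/K$. Hence $q\ge e^{-y}/2$, and in particular $q\ge10L/K$.

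No edge joins $B(X)$ to $Q$. Two given disjoint sets of density $\beta$ have no edge between them with probability at most $e^{-K\beta^2N/2}$. For $\beta=5L/K$ this is $e^{-12.5L^2N/K}$, and there are at most $e^{10L^2N/K}$ such pairs. Thus $|B(X)|\le10LN/K$. This also gives the second bound when $y\ge\frac12\ln L$.

For smaller $y$ we use Friedman's theorem [15], by which w.h.p. all nontrivial adjacency eigenvalues have modulus at most $2\sqrt K$. With $\beta=|B(X)|/N$, the expander mixing lemma gives $K\beta q\le2\sqrt{K\beta q(1-q)}$. Since $1-q\le(K+1)|X|/N$, we obtain $|B(X)|\le5|X|/q\le10\sqrt L\,|X|$.

(c) Let $g=\lfloor6L\rfloor$, and suppose the cycle rank exceeds $g$. Extend a spanning tree of the walk by breadth-first search, and choose $g+1$ edges outside the resulting tree. Keep these edges, the tree of the walk, and the tree paths joining their endpoints to it. This is a connected graph with $m\le5\ln N+O(L)$ vertices and $m+g$ edges. The expected number of such subgraphs is at most
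$$\sum_m2N(4K)^m(2Km^2/N)^{g+1}\le N^{5\ln(4K)-g+o_N(1)},$$
which tends to zero.

(d) The expected number of copies of $\mathcal K_{2,3}$ tends to zero, and the expected number of short cycles is bounded in $N$. $\Box$

## Appendix B: Proof of the connectivity results

### 1. Proof of Proposition 1

We use downward induction on $|I\cap J|$. If $I,J$ are distinct and do not differ by a swap, there are nonadjacent $v\in I\setminus J$ and $w\in J\setminus I$. Extend the independent set $(I\cap J)\cup\{v,w\}$ to a mIS $M$. Both $I\cap M$ and $M\cap J$ strictly contain $I\cap J$, so the induction hypothesis applies to both pairs.

Both sides of a swap are nonempty, so each has at most $\Delta$ vertices. $\Box$

### 2. Replacing a large swap by small moves

For the rest of this appendix, assume the conclusions of Proposition 3 and Lemma 6, and let $h\ge\delta L^2$.

**Lemma 7.** *If $I$ is mobile, every mIS that differs from $I$ by a swap lies in the $h$-cluster of $I$.*

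**Proof.** *Step 1: peeling.* Let $m=h-12L-2$. For any vertex $c$, let $\Lambda(c)$ be the set of neighbors of $c$ that have no neighbor in $I\setminus\{c\}$. If $c\in I$, these are its private neighbors. If $c\notin I$, they are its occupied neighbors. Let $X_0$ be the whole vertex set, and
$$X_{t+1}=\{c\in X_t:\ |\Lambda(c)\cap B(X_t)|>m\}.$$

By Proposition 3 and mobility, $|X_1\cap I|\le(1-\delta+o(1))LN/K$. If $S\subseteq X_1\setminus I$ and $|S|\le2LN/K$, then Lemma 6(a) applied to $S\cup I$ gives $m|S|\le500L^2N/K$. Hence $|X_1\setminus I|=O(N/K)$, and $|X_1|\le(1-\delta/2)LN/K$.

For $t\ge1$, each vertex of $X_{t+1}$ has degree greater than $m$ in the graph induced by $B(X_t)$. Lemma 6(a,b) gives
$$m|X_{t+1}|\le200L\,|B(X_t)|\le4000L^2|X_t|/\ln L .$$
So $|X_{t+1}|\le|X_t|/2$, and $X_{t_*}=\emptyset$ for $t_*=\lfloor\log_2N\rfloor+2$. For large $N$ we have $3t_*\le5\ln N$.

*Step 2: the induction.* A *star swap* with center $c$ and leaves $Z$ is a pair of mISs $F\cup\{c\}$ and $F\cup Z$, where $\emptyset\ne Z\subseteq\partial c$ and $F$ is their intersection. We say that it has *depth at most $s$* if there are a walk of length at most $3s$ ending at $c$, and a connected vertex set $T\ni c$, such that:

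- every vertex of $T$ is within distance 4 of the walk;
- $F$ and $I$ agree outside $T\cup Z$;
- $|T\cap Z|\le1$.

We prove the following for $t=0,\dots,t_*$.

> $(*)_t$ If a star swap has center outside $X_t$ and depth at most $t_*-t$, then its two ends lie in the same $h$-cluster.

This suffices. By Lemma 6(d), a swap applied to $I$ either has four vertices or is a star swap. In the second case it has depth 0, with $T=\{c\}$, and $(*)_{t_*}$ applies.

The statement $(*)_0$ is vacuous. Assume $(*)_t$, and take a star swap of depth at most $t_*-t-1$ with $c\notin X_{t+1}$. We may assume $c\in X_t$, so that $|\Lambda(c)\cap B(X_t)|\le m$. We may also assume $|Z|\ge h$, since otherwise the swap is an allowed move.

*Step 3: clean leaves.* Let $R$ be the graph induced by the vertices within distance 4 of $T$. It is connected, and has cycle rank at most $6L$ by Lemma 6(c). For $\ell\in Z$, let $R_\ell$ be the component of $R-c$ containing $\ell$. Call $\ell$ *clean* if $\ell\notin T$, the graph $R_\ell$ is a tree, and $c\ell$ is the only edge from $c$ to $R_\ell$.

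A component of $R-c$ with $j$ edges to $c$ and cycle rank $r$ contributes $j-1+r$ to the cycle rank of $R$. This is at least $j/2$ unless $(j,r)=(1,0)$. Hence at most $12L+1$ leaves are not clean.

Let $\ell$ be clean. Since $T$ is connected and contains $c$ but not $\ell$, it misses $R_\ell$. The neighbors of $\ell$ other than $c$ are therefore outside $T\cup Z$. They are not in $F$, so they are not in $I$. Thus $\ell\in\Lambda(c)$.

It follows that all but at most $m+12L+1=h-1$ leaves are clean and lie outside $B(X_t)$. We detach such leaves one at a time until $h-1$ leaves remain.

*Step 4: detaching a leaf.* Let $F,Z$ now denote the current sets, and let $\ell$ be the next leaf to detach. Choose $w\in\partial\ell\setminus\Gamma(X_t)$. Then $w\ne c$ and $w\notin F$. As $w$ is not adjacent to $c$, it has neighbors $v_1,\dots,v_j$ in $F$, with $j\ge1$. None of $w,v_1,\dots,v_j$ is in $X_t$.

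Let $P_i$ be the set of neighbors of $v_i$, other than $w$, whose only neighbor in $F$ is $v_i$. The vertices $w$ and $v_i$, and all neighbors of the $v_i$, lie in the tree $R_\ell$. Starting from either end of the current star swap, proceed as follows.

1. For each $i$ with $P_i\ne\emptyset$ in turn, replace $v_i$ by $P_i$. Include $w$ in this replacement if $v_i$ is its last occupied neighbor.
2. If $w$ is still empty, replace its remaining occupied neighbors by $w$.

Every set produced is independent. Indeed, $R_\ell$ is a tree attached only by $c\ell$, so the new vertices are not adjacent to one another or to $c$, and their only edge to $Z$ is $w\ell$.

Every set produced is also maximal. A removed vertex is adjacent to a vertex that replaces it, and $w$ is always occupied or covered. A neighbor of $v_i$ outside $P_i\cup\{w\}$ has a second neighbor in $F$. That neighbor is not one of $v_1,\dots,v_j$, since $R_\ell$ has no cycle. When $\ell$ is removed, $c$ is covered by another leaf. Each neighbor of $\ell$ other than $c,w$ has a neighbor in $F$, by maximality of $F\cup\{c\}$, and again this is not one of the $v_i$.

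The two sequences end at $F'\cup\{c\}$ and $F'\cup(Z\setminus\{\ell\})$, with the same set
$$F'=(F\setminus\{v_1,\dots,v_j\})\cup\{w\}\cup P_1\cup\dots\cup P_j .$$

Each replacement is a star swap centered at $w$ or at some $v_i$. To bound its depth, extend the original walk from $c$ through $\ell$ to the new center, which takes at most three steps. Let $T'$ consist of $T$, all the original leaves, $w$, the new center, and all vertices altered so far in this branch and in earlier ones.

The set $T'$ is connected, and $T'\setminus T$ lies within distance 4 of $c$. The configuration before the replacement agrees with $I$ outside $T'$. The only leaf of the replacement that can lie in $T'$ is $w$ in case 1, and $\ell$ in case 2. So the depth is at most $t_*-t$, and by $(*)_t$ the replacement does not change the $h$-cluster.

We have thus moved both ends, within their own clusters, to the ends of a star swap with one leaf fewer. When $h-1$ leaves remain, the two ends are at distance $h$. This proves $(*)_{t+1}$. $\Box$

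### 3. Proof of Proposition 4

Fix an independent set $J$ of maximum size. Starting from a mobile $I$, apply the following rule while $I\ne J$.

(i) If some $v\in I$ has at least $300L$ private neighbors, replace it by a maximal independent subset of them. This is a swap. By Lemma 6(c) these neighbors span at most $6L$ edges. Hence $|I|$ increases by at least $293L$, while $|I\cap J|$ decreases by at most one.

(ii) Otherwise, choose $w\in J\setminus I$ with at most $200L$ neighbors in $I$. It exists by Lemma 6(a) applied to the symmetric difference, since $|I\setminus J|\le|J\setminus I|$. Occupy $w$, empty its neighbors, and extend to a mIS $I'$. Then $|I\cap J|$ increases by at least one, while $|I|$ decreases by less than $200L$.

In both cases $|I\cap J|+|I|/(250L)$ strictly increases, so the process reaches $J$.

Step (i) decreases $u(I)$ and so preserves mobility. At step (ii) there are at most $900L^2N/K$ private neighbors, so $u(I)=O(L^{3/2})$ by Proposition 3. Proposition 1 joins $I$ to $I'$ by swaps through sets of size at least $|I|-200L$, and all of these are mobile. By Lemma 7, the whole process stays in one $h$-cluster.

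Step (i) is impossible at $J$, so $u(J)=O(L^{3/2})$. Any variable of $J$ can be flipped by occupying that vertex or one of its neighbors, emptying at most $K$ vertices, and extending to a mIS. The result is mobile, so no variable is frozen. $\Box$

## Appendix C: Proof of Proposition 5

### 1. First moment

Define $\eta,\alpha,a,\rho$ by
$$\eta=u/K=(1-\alpha)^K,\qquad a=\frac{\alpha}{1-\eta}=\frac{\rho}{1-\rho}.$$
Then $x=K\rho=L-\ln u+o(1)$.

Let $\nu_1$ be the following law of patterns. With probability $\rho$ the center is occupied and all neighbors are empty. Otherwise the center is empty, and the neighbors are independent Bernoulli($\alpha$) variables conditioned not to be all empty. Each then has mean $a$, so the edge law $\mu_1$ is symmetric. Write $\pi_1$ for the vertex law.

The density $f=d\nu_1/d\nu_{\mu_1}$ equals 1 when the center is occupied. When the center is empty and has $n$ occupied neighbors,
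$$f=C(1-\tau)^n\mathbf 1_{n\ge1},$$
where
$$\tau=\frac{\eta}{1-\alpha}=O(L^2/K),\qquad C=\frac1{1-\eta}\Big(\frac{1-\alpha}{1-a}\Big)^K=1+O(L^3/K).$$

Among product laws, the one with the correct marginals minimizes relative entropy. Comparing with Bernoulli($\alpha$) gives $\mathrm{KL}(\nu_1\|\nu_{\mu_1})\le-\ln(1-\eta)$. Also $\mathrm{KL}(\mu_1\|\pi_1\otimes\pi_1)=\rho^2+O(\rho^3)$. By (A1),
$$K\Phi(\nu_1)\ge L^2/2-u-O(L\ln L).\tag{C1}$$

### 2. Second moment

**Lemma 8.** *Let $\nu$ be a law of patterns with colors $00,01,10,11$ and symmetric edge law $\mu$. If both of its coordinates have law $\nu_1$, then $\Phi(\nu)\le2\Phi(\nu_1)$.*

**Proof.** The edge law is determined by $\zeta=\pi(11)$ and $\gamma=\mu(10,01)$. Put
$$r=\frac{\zeta-\rho^2}{\rho(1-\rho)}\in[-a,1],\qquad z=xr .$$
We treat the three terms of (A1) in turn. For the vertex term, $H(\pi)\le2H(\pi_1)-D(\zeta|\rho^2)$.

For the edge term, the density of $\mu_1$ with respect to $\pi_1\otimes\pi_1$ is $g=1-a\xi_1\xi_2$, where $\xi_1,\xi_2$ are the standardized occupation variables of the endpoints. Let $g'$ be the same function of the second coordinate. Then $\mu^*=gg'\,(\pi\otimes\pi)/(1+a^2r^2)$ is a probability law, and
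$$\mathrm{KL}(\mu\|\pi\otimes\pi)=2\,\mathrm{KL}(\mu_1\|\pi_1\otimes\pi_1)-\ln(1+a^2r^2)+\mathrm{KL}(\mu\|\mu^*).$$
The last term is at least $2D_\gamma$, where
$$D_\gamma=D(\gamma|\gamma^*),\qquad\gamma^*=\mu^*(10,01)=\frac{\rho^2(1-r)^2}{1+a^2r^2}.$$

For the pattern term, let $E$ be the mean of $ff'$ under $\nu_\mu$. The variational formula for relative entropy gives $\mathrm{KL}(\nu\|\nu_\mu)\ge2\,\mathrm{KL}(\nu_1\|\nu_{\mu_1})-\ln E$. Altogether,
$$\Phi(\nu)-2\Phi(\nu_1)\le-D(\zeta|\rho^2)+\tfrac K2a^2r^2-KD_\gamma+\ln E.\tag{C2}$$

If $\gamma\ge L^4/K^2$, then $KD_\gamma\ge L^4/K$, whereas $\ln E\le2\ln C=O(L^3/K)$. The right side of (C2) is then negative. We assume from now on that $\gamma<L^4/K^2$.

Conditioning on the center gives
$$E=\zeta+2(\rho-\zeta)\varphi_1(t)+(1-2\rho+\zeta)\varphi_2(b,\omega),$$
where the middle term is absent if $\zeta=\rho$, and
$$t=\frac\gamma{\rho-\zeta},\qquad b=\frac{\rho-\gamma}{1-2\rho+\zeta},\qquad\omega=\frac\zeta{1-2\rho+\zeta},$$
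$$\varphi_1(t)=C\big[(1-\tau t)^K-(1-t)^K\big],$$
$$\varphi_2(b,\omega)=C^2\big[(1-2\tau b+\tau^2\omega)^K-2(1-b-\tau b+\tau\omega)^K+(1-2b+\omega)^K\big].$$

With independent Bernoulli($a$) neighbors, the conditional mean of $f$ given any one neighbor is 1, because $\nu_1$ and $\nu_{\mu_1}$ have the same edge marginals. So $\varphi_1$ at $a$, and $\varphi_2$ at $(a,a^2)$, have value 1 and vanishing gradient. It remains to bound the remainders of their first-order Taylor expansions.

The terms with a minus sign are concave, so their remainders are nonpositive. The first term of each function has second derivatives $O(K^2\tau^2)=O(L^4)$. We have $\gamma^*/(\rho-\zeta)=a+O(\rho|r|)$ and $\gamma^*=\rho^2+O(\rho^2|r|)$. Hence (A2) gives
$$(\rho-\zeta)(t-a)^2+(b-a)^2+(\omega-a^2)^2=O(D_\gamma+\rho^2r^2).$$
These terms therefore contribute at most $O(L^4)(D_\gamma+\rho^2r^2)$ to $E-1$.

For the last term of $\varphi_2$, write $1-2b+\omega=(1-a)^2(1+s/K)$. Since $(1-a)^K\le\eta$, its remainder is at most $C^2\eta^2(e^s-1-s)$. Explicitly,
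$$s=K\,\frac{(2-(1-a)^2)(\zeta-\rho^2)+2(\gamma-\rho^2)}{(1-a)^2(1-2\rho+\zeta)}=(1+O(\rho))z+O(K|\gamma-\gamma^*|),$$
so $s=z+o(1)$.

If $z\le1$, this remainder is $O(\eta^2s^2)=O(L^4)(D_\gamma+\rho^2r^2)$. If $1<z\le x$, we use $e^{z-x}\le z/x$ to bound it by
$$(1+o(1))\,\eta\,e^{z-x}\le(\tfrac12-\delta+o(1))\,Lz/K .$$

Insert these bounds in (C2), using $\ln E\le E-1$. The term $-KD_\gamma$ absorbs $O(L^4)D_\gamma$, and we obtain
$$K[\Phi(\nu)-2\Phi(\nu_1)]\le-KD(\zeta|\rho^2)+(\tfrac12+o(1))z^2+\mathbf 1_{z>1}(\tfrac12-\delta+o(1))Lz .$$

Now $\zeta-\rho^2=(1-\rho)z/K$. For $1\le z\le x\le L$ this gives $KD(\zeta|\rho^2)\ge(1-o(1))Lz$, so the right side is negative. By (A2), $D(p|q)/(p-q)^2$ decreases in $p$. Comparison with $z=1$ then gives $KD(\zeta|\rho^2)\ge(1-o(1))Lz^2$ for $z\le1$, so the right side is nonpositive there too. $\Box$

### 3. Existence with high probability

Choose realizable empirical laws that converge to $\nu_1$ and have the same support. Let $\mathcal Z$ count the mISs of the pairing with this law. By (A1), Lemma 8 and the continuity of $\Phi$,
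$$\mathbb E\mathcal Z=e^{N\Phi(\nu_1)+o_N(N)},\qquad\mathbb E\mathcal Z^2\le e^{o_N(N)}(\mathbb E\mathcal Z)^2 .$$

Call an occupied vertex *light* if it has fewer than $(1-\delta)u$ private neighbors. Condition on the pairing being compatible with a given assignment of patterns. The number of private neighbors of an occupied vertex is then hypergeometric, with mean tending to $K(1-\alpha)^{K-1}>u$. The vertex is light with probability at most $e^{-\delta^2u/2}\le K^{-14}$.

Let $\mathcal Z'\le\mathcal Z$ count the sets with at most $K^{-13}N$ light vertices. Markov's inequality gives $\mathbb E\mathcal Z'\ge\mathbb E\mathcal Z/2$. By the Paley–Zygmund inequality, the event $\mathcal A=\{\mathcal Z'\ge\mathbb E\mathcal Z/4\}$ has probability at least $e^{-o_N(N)}$.

Let $Y$ be the least number of pairs that must be changed to bring the pairing into $\mathcal A$. Switching two pairs changes $Y$ by at most 2. The switching inequality [14, Theorem 2.19] gives $\Pr(|Y-\mathbb EY|\ge t)\le2e^{-c_0t^2/(KN)}$, with an absolute constant $c_0>0$. Since $\Pr(Y=0)\ge e^{-o_N(N)}$, we get $Y=o_N(N)$ w.h.p.

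Take a nearest pairing in $\mathcal A$, and let $S$ be the set of endpoints of the changed pairs. From each of its counted sets delete $S$, and extend the remainder to a mIS of $\mathcal G$. This alters only vertices of $\Gamma(S)$. The map is therefore at most $e^{o_N(N)}$-to-one, and it changes numbers of private neighbors only within distance 3 of $S$. By (C1), w.h.p. $\mathcal G$ has the required number of mISs of the required density, each with at most $2K^{-13}N$ light vertices.

### 4. The frozen core

Let $I$ be one of these sets, and put $s=\lceil K^{-12}N\rceil$. Let $W$ consist initially of the occupied vertices that are light or lie on a cycle of length at most 4. Then $|W|\le s$. As long as possible, add to $W$ a vertex $v\in I\setminus W$ that has fewer than $h$ private neighbors at distance greater than 2 from $W$.

We claim that fewer than $s$ vertices are added. When $v$ is added, at least $\delta u\ge8$ of its private neighbors are within distance 2 of $W$. Such a neighbor $\ell$ is not adjacent to $W$, so it has an empty neighbor $w$ that is adjacent to $W$. Record eight such pairs $(\ell,w)$, with distinct $\ell$.

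Suppose $s$ additions occur, and stop there. Let $U$ be the set of recorded vertices, so that $|W|\le2s$ and $|U|\le16s$. Every vertex of $U$ has an edge to $W$. The $8s$ recorded pairs are distinct, so they give at least $4s$ edges inside $U$. Thus $W\cup U$ has at most $18s\le K^{-11}N$ vertices and spans at least
$$|U|+4s\ \ge\ |W\cup U|+2s\ \ge\ \tfrac{10}9|W\cup U|$$
edges. This contradicts Lemma 6(a), and so the final set satisfies $|W|\le2s$.

Let $J$ be any mIS containing $I\setminus W$, and let $v\in I\setminus W$. In $I$, the vertex $v$ has at least $h$ private neighbors $\ell$ at distance greater than 2 from $W$. Every neighbor of such an $\ell$, other than $v$, is adjacent to $I\setminus W$. So the sets $\Gamma(\{\ell\})\setminus\{v\}$ are disjoint from $J$. They are also pairwise disjoint, because $v$ lies on no short cycle.

A mIS that omits $v$ must meet each of these sets, so its distance from $J$ is at least $h+1$. By induction along any path of allowed moves, every member of the $h$-cluster of $I$ contains $I\setminus W$. All variables in $\Gamma(I\setminus W)$ are then frozen. The others lie in $\Gamma(W)$, which has at most $2s(K+1)\le K^{-10}N$ vertices. $\Box$

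## References

[1] L. Dall'Asta, P. Pin and A. Ramezanpour, *Statistical mechanics of maximal independent sets*, arXiv:0907.3309.

[2] M. de Berg, B. M. P. Jansen and D. Mukherjee, *Independent set reconfiguration thresholds of hereditary graph classes*, arXiv:1610.03766.

[3] K. Censor-Hillel and M. Rabie, *Distributed reconfiguration of maximal independent sets*, arXiv:1810.02106.

[4] A. Coja-Oghlan and C. Efthymiou, *On independent sets in random graphs*, arXiv:1007.1378.

[5] C. Wang, Y. Yin, Y. Yu and Y. Zhang, *Single-variable connectivity in random $k$-SAT*, arXiv:2611.05981.

[6] Á. Backhausz and B. Szegedy, *On large girth regular graphs and random processes on trees*, arXiv:1406.4420.

[7] Á. Backhausz, C. Bordenave and B. Szegedy, *Typicality and entropy of processes on infinite trees*, Ann. Inst. H. Poincaré Probab. Statist. **58** (2022).

[8] A. M. Frieze, *On the independence number of random graphs*, Discrete Math. **81** (1990).

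[9] Y. Bramoullé and R. Kranton, *Public goods in networks*, J. Econ. Theory **135** (2007).

[10] A. Galeotti, S. Goyal, M. O. Jackson, F. Vega-Redondo and L. Yariv, *Network games*, Rev. Econ. Stud. **77** (2010).

[11] G. Parisi, *On local equilibrium equations for clustering states*, arXiv:cs/0212047.

[12] M. Molloy, *The freezing threshold for $k$-colourings of a random graph*, Proc. STOC (2012).

[13] G. Semerjian, *On the freezing of variables in random constraint satisfaction problems*, J. Stat. Phys. **130** (2008).

[14] N. C. Wormald, *Models of random regular graphs*, in Surveys in Combinatorics, Cambridge University Press (1999).

[15] J. Friedman, *A proof of Alon's second eigenvalue conjecture and related problems*, Mem. Amer. Math. Soc. **195** (2008).
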